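# Unconditionally convergent positive-definite and skew-Hermitian splitting methods with a square-root rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=P+S$ with $P$ positive definite and $S$ skew-Hermitian. Bai, Golub, Lu, and Yin proved that the associated PSS iteration converges for every positive shift. We embed it in a three-parameter family that stores one more vector and, in each step, solves one shifted system with $P$ and one with a modified skew-Hermitian matrix. Every member of the family converges. Suppose that the Hermitian part of $P$ has its spectrum in $[\mu,\kappa\mu]$ and that its skew-Hermitian part has norm at most $\chi\mu$. Explicit parameters then give a convergence factor of at most $(\tau-1)/(\tau+1)$ with $\tau=\sqrt\kappa+2\sqrt\chi$, whereas the best worst-case value for PSS is exactly $\tau=\chi+\sqrt{\chi^2+\kappa}$. Within the family, our value is worst-case optimal up to a factor $\sqrt2$ and an additive constant. For block triangular $P$ with $m\ge2$ Hermitian diagonal blocks and $\kappa\ge4$, the worst-case number of steps per digit falls from $\Theta(\kappa\log m)$ to $O(\sqrt{\kappa\log m})$.

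**Key words.** positive-definite matrix, skew-Hermitian splitting, block triangular matrix, unconditional convergence, acceleration

**AMS subject classifications.** 65F10, 65F50, 15A60

## 1. Introduction

We are concerned with the linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad b\in\mathbb C^n, \tag{1}$$

where $A$ is positive definite in the sense that $H=\frac12(A+A^*)$ is. Write $A=P+S$ with $S^*=-S$. Then

$$P=H+K,\qquad K=\tfrac12(P-P^*).$$

The *positive-definite and skew-Hermitian splitting* (PSS) iteration of Bai, Golub, Lu, and Yin [2] alternates between solves with $\alpha I+P$ and $\alpha I+S$. Its iteration matrix is

$$M(\alpha)=(\alpha I+S)^{-1}V(\alpha)(\alpha I-S),\qquad V(\alpha)=(\alpha I-P)(\alpha I+P)^{-1},$$

and their main result [2, Theorem 2.3] is

$$\rho(M(\alpha))\le\|V(\alpha)\|<1\qquad\text{for all }\alpha>0. \tag{2}$$

Here $\|\cdot\|$ is the Euclidean or spectral norm. The choice $K=0$ gives the HSS method of Bai, Golub, and Ng [3]. The benefit of allowing $K\ne0$ is that $P$ can be made block triangular, which gives the BTSS methods of [2].

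To discuss speed, we fix numbers $0<\mu\le\Lambda$ and $\nu\ge0$ with

$$\mu I\preceq H\preceq\Lambda I,\qquad\|K\|\le\nu, \tag{3}$$

and put $\kappa=\Lambda/\mu$ and $\chi=\nu/\mu$. We measure a convergence factor $\rho<1$ by

$$\Psi(\rho)=\frac{1+\rho}{1-\rho}.$$

About $\frac12\Psi(\rho)\log(1/\varepsilon)$ steps bring $\rho^k$ below $\varepsilon$. The HSS method with $\alpha=\sqrt{\mu\Lambda}$ has $\Psi\le\sqrt\kappa$ [3].

The theory of these methods has been extended to semidefinite problems [1, 11], to a semidefinite second term [6], and to extrapolated iterations [16]. PSS is also a Peaceman–Rachford iteration, so the linear rates of Lions and Mercier [10] and Giselsson [5] apply. In terms of $\mu$ and $\|P\|$, the optimized factor in [5, Theorem 6.5] is $\sqrt{(\|P\|-\mu)/(\|P\|+\mu)}$. It is tight, and it corresponds to $\Psi$ of order $\|P\|/\mu$.

A separate line of work treats $H$ explicitly and applies Nesterov's acceleration [13]; see Chen and Wei [4] and Lee, Ryu, and Yun [8]. With one shifted skew-symmetric solve per step, the AGSS method of [4] reaches $\Psi=O(\sqrt\kappa)$. Its convergence theorem, however, requires a step-size restriction tied to $\lambda_{\max}(H)$.

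Thus HSS has a square-root rate and converges unconditionally, but it needs a solve with $\alpha I+H$. AGSS avoids that solve and gives up unconditional convergence. BTSS avoids it too and, as we shall show, gives up the square-root rate. We obtain all three properties together by extending (2) to a *PSS iteration with memory* (PSSM). The results are as follows.

* PSSM converges for all admissible parameters, with an explicit bound that contains (2) as a special case (Theorem 2.3).
* Explicit parameters give $\Psi\le\sqrt\kappa+2\sqrt\chi$ (Theorem 2.4). In particular, $\Psi\le3\sqrt{\|P\|/\mu}$ is attainable for every splitting.
* Over the class (3), the best worst-case value for PSS is exactly $\chi+\sqrt{\chi^2+\kappa}$. No PSSM parameters achieve a worst-case value below $\sqrt{\kappa+4\chi}-\frac12$ (Theorem 2.6).
* For block triangular $P$ with $m\ge2$ Hermitian diagonal blocks, PSSM has $\Psi=O(\sqrt{\kappa\log m})$. For $\kappa\ge4$, there are matrices on which BTSS has $\Psi=\Omega(\kappa\log m)$ for every shift (Theorems 3.2 and 3.3).

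Two qualifications apply. First, PSSM replaces $S$ by $S+\beta K$ for a scalar $\beta\in[0,1)$, so it is useful when this change does not make the second solve harder. Sections 3 and 4 describe such cases. Second, we do not claim a better order than HSS or AGSS, whose bounds contain no $\chi$.

The auxiliary averaged sequence below is Nesterov's device. Applying the Hermitian part to the averaged vector and the skew-Hermitian part to the unaveraged one follows [4]. What is new, to our knowledge, is an implicit form of this idea that needs only shifted solves with the given matrix $P$ in its first half-step, together with its analysis.

Section 2 defines the method and proves the general results. Section 3 treats block triangular splittings, section 4 treats block two-by-two systems, and section 5 concludes.

## 2. The PSSM iteration method and its convergence

We call the parameters *admissible* if $\alpha>0$, $\gamma>0$, and $0<\theta\le1$. Set

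$$\beta=1-\theta,\qquad S_\theta=S+\beta K.$$

Then $S_\theta$ is skew-Hermitian and $A=\theta P+\beta H+S_\theta$.

**THE PSSM ITERATION METHOD.** Choose $x^{(0)},v^{(0)}\in\mathbb C^n$. For $k=0,1,2,\ldots$, compute

$$\begin{cases}
\big((\alpha+\beta\gamma)I+\theta P\big)y^{(k)}=(\alpha I-S_\theta)x^{(k)}-\beta(H-\gamma I)v^{(k)}+b,\\[2pt]
(\alpha I+S_\theta)x^{(k+1)}=2\alpha y^{(k)}-(\alpha I-S_\theta)x^{(k)},\\[2pt]
v^{(k+1)}=\beta v^{(k)}+\theta y^{(k)}.
\end{cases} \tag{4}$$

Both coefficient matrices are positive definite. After division by $\theta$, the first is a positive shift of $P$. For $\theta=1$, the vectors $x^{(k)}$ are the PSS iterates.

If $x^\star$ solves (1), then $x=y=v=x^\star$ is a fixed point of (4). The errors therefore satisfy (4) with $b=0$. Below, $x,v,y,x_+,v_+$ denote the errors in $x^{(k)},v^{(k)},y^{(k)},x^{(k+1)},v^{(k+1)}$. The iteration matrix $\mathcal M=\mathcal M(\alpha,\gamma,\theta)$ maps $(x,v)$ to $(x_+,v_+)$. For $\theta=1$ it is block triangular with diagonal blocks $M(\alpha)$ and $0$.

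We write $u=(\alpha I+S_\theta)x$ and $u_+=(\alpha I+S_\theta)x_+$. For a Hermitian matrix $G\succeq0$, we write $\|z\|_G^2=z^*Gz$. Two lemmas prepare the convergence proofs.

**LEMMA 2.1.** *Let $w=Hv_++\theta Ky+\gamma(y-v_+)$. Then*

$$\|u\|=\|\alpha y+w\|,\qquad u_+=\alpha y-w.$$

*Proof.* Since $v_+=\beta v+\theta y$ and $y-v_+=\beta(y-v)$, the first equation of (4) reads $(\alpha I-S_\theta)x=\alpha y+w$. The second then gives $u_+=\alpha y-w$. Finally, $\|(\alpha I-S_\theta)x\|=\|(\alpha I+S_\theta)x\|$ because $S_\theta$ is skew-Hermitian. $\square$

**LEMMA 2.2.** *For $\alpha>0$ and $\tau\ge1$, put*

$$r=\frac{\tau-1}{\tau+1},\qquad c=\frac\alpha2\Big(\tau+\frac1\tau\Big),\qquad R=\frac\alpha2\Big(\tau-\frac1\tau\Big).$$

(a) *We have $(1-r^2)R=2\alpha r$, and for all vectors $y,w$,*

$$r^2\|\alpha y+w\|^2-\|\alpha y-w\|^2=(1-r^2)\big(R^2\|y\|^2-\|w-cy\|^2\big).$$

*Hence, if $\alpha I+Z$ is nonsingular, then $\|(\alpha I-Z)(\alpha I+Z)^{-1}\|\le r$ if and only if $\|Z-cI\|\le R$.*

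(b) *Let $a$ be real, let $g,h\ge0$, and put $X=a-\alpha/\tau$ and $Y=\alpha\tau-a-2g$. Then*

$$g+\sqrt{(a+g-c)^2+h^2}\le R$$

*if and only if $X\ge0$, $Y\ge0$, and $XY\ge h^2$.*

*Proof.* The first formula in (a) is a direct substitution. For the identity, expand both sides and use $c^2-R^2=\alpha^2$ and $(1-r^2)c=\alpha(1+r^2)$. The equivalence follows on taking $w=Zy$. Part (b) holds because $X$ and $Y$ are the numbers $(R-g)\pm(a+g-c)$. $\square$

We first prove unconditional convergence.

**THEOREM 2.3.** *Assume* (3), *and let $\alpha,\gamma,\theta$ be admissible. Let $N=N_1+N_2+N_3$, where*

$$N_1=\frac{\|(\alpha I-H-\theta K)H^{-1/2}\|^2}{4\alpha},\qquad
N_2=\frac{\beta\big((\alpha-\gamma)^2+\theta^2\nu^2\big)}{2(1+\beta)\alpha\gamma},\qquad
N_3=\frac{\beta(\mu+\gamma)}{2\theta\mu}.$$

*Then, for every skew-Hermitian $S$,*

$$\rho(\mathcal M)\le\sqrt{\frac N{N+1}}<1. \tag{5}$$

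*Thus PSSM converges to $x^\star$ from all starting vectors. For $\theta=1$, inequality* (5) *is exactly* (2).

*Proof.* Put $G=H+\gamma I$ and

$$E=\|u\|^2+\frac{2\alpha\beta}\theta\|v\|_G^2,$$

and define $E_+$ in the same way from $u_+$ and $v_+$. With $d=y-v$ we have

$$y=v_++\beta d,\qquad v=v_+-\theta d,\qquad w=Hv_++\theta Ky+\beta\gamma d.$$

Lemma 2.1 and $\operatorname{Re}\langle Ky,y\rangle=0$ give

$$\|u\|^2-\|u_+\|^2=4\alpha\operatorname{Re}\langle w,y\rangle
=4\alpha\Big(\|v_+\|_H^2+\beta^2\gamma\|d\|^2+\beta\operatorname{Re}\langle Gv_+,d\rangle\Big).$$

Also,

$$\|v\|_G^2-\|v_+\|_G^2=-2\theta\operatorname{Re}\langle Gv_+,d\rangle+\theta^2\|d\|_G^2.$$

The mixed terms cancel in $E-E_+$, leaving

$$E-E_+=4\alpha\|v_+\|_H^2+4\alpha\beta^2\gamma\|d\|^2+2\alpha\beta\theta\|d\|_G^2\ge D_1+D_2, \tag{6}$$

where

$$D_1=4\alpha\|v_+\|_H^2,\qquad D_2=2\alpha\beta(1+\beta)\gamma\|d\|^2.$$

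We next bound $E_+$ by $D_1+D_2$. By Lemma 2.1,

$$u_+=(\alpha I-H-\theta K)v_++\beta\big((\alpha-\gamma)I-\theta K\big)d.$$

The first term has squared norm at most $N_1D_1$. Since $K$ is skew-Hermitian, the second has squared norm at most $\beta^2((\alpha-\gamma)^2+\theta^2\nu^2)\|d\|^2=N_2D_2$. Moreover, $G\preceq(1+\gamma/\mu)H$, so $(2\alpha\beta/\theta)\|v_+\|_G^2\le N_3D_1$. The Cauchy–Schwarz inequality and (6) now yield

$$E_+\le\big(\sqrt{N_1D_1}+\sqrt{N_2D_2}\big)^2+N_3D_1\le N(D_1+D_2)\le N(E-E_+).$$

Hence $E_+\le\frac N{N+1}E$. For $\theta<1$, $\sqrt E$ is a norm of $(x,v)$. For $\theta=1$, it is a norm of $x$, and $\rho(\mathcal M)=\rho(M(\alpha))$. In both cases (5) follows.

For $\theta=1$ we have $N=N_1$. The identity $\|(\alpha I+P)z\|^2=\|(\alpha I-P)z\|^2+4\alpha\|z\|_H^2$ then shows that $N_1/(N_1+1)=\|V(\alpha)\|^2$. $\square$

The next theorem gives the square-root rate. Its proof uses the same energy with $H-\gamma I$ in place of $H+\gamma I$. The weighted estimate (11) is of the kind used in [9].

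**THEOREM 2.4.** *Assume* (3), *put $\tau_\star=\sqrt\kappa+2\sqrt\chi$, and choose*

$$\gamma=\mu,\qquad\theta=\frac1{1+\sqrt\chi},\qquad\alpha=\mu\Big(\sqrt\kappa+\sqrt\chi+\frac{\sqrt\chi}{\tau_\star}\Big). \tag{7}$$

*Then, for every skew-Hermitian $S$,*

$$\rho(\mathcal M)\le r:=\frac{\sqrt\kappa+2\sqrt\chi-1}{\sqrt\kappa+2\sqrt\chi+1}. \tag{8}$$

*Moreover, the quantities*

$$F_k=\|(\alpha I+S_\theta)(x^{(k)}-x^\star)\|^2+2\alpha\sqrt\chi\,\|v^{(k)}-x^\star\|_{H-\mu I}^2$$

*satisfy $F_{k+1}\le r^2F_k$. In particular, $\|x^{(k)}-x^\star\|\le\alpha^{-1}r^k\sqrt{F_0}$ for all $k$.*

*Proof.* Dividing $P,S,b,\alpha,\gamma$ by $\mu$ does not change the iterates, so we take $\mu=1$. Write $p=\sqrt\chi$ and $\tau=\tau_\star$. If $\tau=1$, then $P=I$ and $\alpha=\theta=1$, so $M(\alpha)=0$ and the assertions hold. Assume $\tau>1$, take $c$ and $R$ from Lemma 2.2, and put

$$g=\tfrac12(\sqrt\kappa+1)(\tau-1)>0,\qquad\eta=p\,\frac{\tau-1}\tau.$$

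Then $\alpha=\tau-\eta$, and therefore

$$1-\frac\alpha\tau=\frac\eta\tau,\qquad
\alpha\tau-1-2g=(\tau-1)(\tau-\sqrt\kappa)-\eta\tau=\eta\tau.$$

Since $\tau\ge1+p$, we have $\eta\ge p^2/(1+p)=\theta\chi$. Lemma 2.2(b), with $a=1$ and $h=\theta\chi$, gives

$$\|(1+g-c)I+\theta K\|\le\sqrt{(1+g-c)^2+\theta^2\chi^2}\le R-g. \tag{9}$$

Let $G=H-I$ and $q=Gv_+$. The vector of Lemma 2.1 is $w=y+\theta Ky+q$, so

$$w-cy=\big((1+g-c)I+\theta K\big)y+(q-gy).$$

Apply (9), and then the convexity of the square with weights $(R-g)/R$ and $g/R$:

$$\begin{aligned}
\|w-cy\|^2&\le\big((R-g)\|y\|+\|q-gy\|\big)^2\\
&\le R\Big((R-g)\|y\|^2+\frac{\|q-gy\|^2}g\Big)\\
&=R^2\|y\|^2-2R\Big(\operatorname{Re}\langle q,y\rangle-\frac{\|q\|^2}{2g}\Big).
\end{aligned}$$

By Lemmas 2.1 and 2.2(a), it follows that

$$r^2\|u\|^2-\|u_+\|^2\ge4\alpha r\Big(\operatorname{Re}\langle q,y\rangle-\frac{\|q\|^2}{2g}\Big). \tag{10}$$

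To estimate the right-hand side, note that $y=(1+p)v_+-pv$ and

$$2r\operatorname{Re}\langle Gv_+,v\rangle\le\|v_+\|_G^2+r^2\|v\|_G^2.$$

Consequently,

$$\operatorname{Re}\langle q,y\rangle\ge\Big(1+p-\frac pr\Big)\|v_+\|_G^2+\frac p{2r}\big(\|v_+\|_G^2-r^2\|v\|_G^2\big). \tag{11}$$

The first coefficient is

$$1+p-\frac pr=\frac{\sqrt\kappa-1}{\tau-1}=\frac{\kappa-1}{2g}.$$

Since $0\preceq G\preceq(\kappa-1)I$, we have $\|q\|^2\le(\kappa-1)\|v_+\|_G^2$. The first term on the right of (11) is therefore at least $\|q\|^2/(2g)$. Substitution into (10) gives

$$r^2\|u\|^2-\|u_+\|^2\ge2\alpha p\big(\|v_+\|_G^2-r^2\|v\|_G^2\big),$$

which is $F_{k+1}\le r^2F_k$. The error bound follows from $\|u\|\ge\alpha\|x\|$.

Finally, let $(x,v)$ be an eigenvector of $\mathcal M$ with eigenvalue $\lambda$. If $\|u\|^2+2\alpha p\|v\|_G^2>0$, the contraction gives $|\lambda|\le r$. Otherwise $x=0$ and $\beta Gv=0$. Then $y=0$ by (4), so $\lambda=\beta=p/(1+p)$. This is at most $r$ because $\tau\ge1+2p$. $\square$

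For $\chi=0$, Theorem 2.4 is exactly the optimized HSS bound of [3]. For a general splitting we may take $\Lambda=\nu=\|P\|$, which gives $\Psi\le3\sqrt{\|P\|/\mu}$.

The order of the rate survives errors in the parameters, in either direction.

**COROLLARY 2.5.** *Assume* (3). *Let the parameters be admissible, and suppose that $\alpha/(\mu\tau_\star)$, $\gamma/\mu$, and $\theta(1+\sqrt\chi)$ lie in $[1/\omega,\omega]$ for some $\omega\ge1$. Then $\Psi(\rho(\mathcal M))\le20\,\omega^4\tau_\star$.*

*Proof.* Take $\mu=1$. Each of $\alpha$, $\gamma$, $\sqrt\kappa$, and $\theta\chi$ is at most $\omega\tau_\star$. Hence

$$N_1\le\frac{(\alpha+\sqrt\kappa+\theta\chi)^2}{4\alpha}\le\tfrac94\omega^3\tau_\star,\qquad N_2\le\tfrac12\omega^4\tau_\star,\qquad N_3\le\omega^2\tau_\star.$$

Thus $N+1\le5\omega^4\tau_\star$. By (5), $\Psi(\rho(\mathcal M))\le4/(1-\rho(\mathcal M)^2)\le4(N+1)$. $\square$

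We now determine the best worst-case rate of the original method and show that the choice (7) is nearly optimal. Let $\varrho(\alpha,\gamma,\theta)$ be the supremum of $\rho(\mathcal M)$ over all $P$, of any order, that satisfy (3) and all skew-Hermitian $S$. It is less than $1$ by Theorem 2.3, since $N$ is bounded on this class.

**THEOREM 2.6.**

(a) *For the PSS method,*

$$\min_{\alpha>0}\Psi\big(\varrho(\alpha,\gamma,1)\big)=\tau_0:=\chi+\sqrt{\chi^2+\kappa},$$

*and the minimum is attained at $\alpha=\sqrt{\mu\Lambda+\nu^2}$.*

(b) *For all admissible parameters,*

$$\Psi\big(\varrho(\alpha,\gamma,\theta)\big)+\tfrac12\ge\sqrt{\kappa+4\chi}\ge\frac{\tau_\star}{\sqrt2}.$$

*Proof.* Take $\mu=1$ and $g=(\kappa-1)/2$.

For the upper bound in (a), use Lemma 2.2 with $\tau=\tau_0$, $\alpha=\sqrt{\chi^2+\kappa}$, $a=1$, and $h=\chi$. Then $X=\chi/\tau_0$ and $Y=\chi\tau_0$, so

$$\|P-cI\|\le\|H-(1+g)I\|+\|(1+g-c)I+K\|\le R.$$

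Thus $\Psi(\|V(\alpha)\|)\le\tau_0$, and (2) applies.

For the lower bounds, fix admissible parameters, write $\varrho=\varrho(\alpha,\gamma,\theta)$, and take

$$H=\begin{bmatrix}1&0\\0&\kappa\end{bmatrix},\qquad K=\begin{bmatrix}0&-\chi\\\chi&0\end{bmatrix}.$$

In the variables $(u,v)$, the error recursion is

$$\big((\alpha+\beta\gamma)I+\theta P\big)y=Qu-\beta(H-\gamma I)v,\qquad u_+=2\alpha y-Qu,\qquad v_+=\beta v+\theta y, \tag{12}$$

where $Q=(\alpha I-S_\theta)(\alpha I+S_\theta)^{-1}$. As $S$ varies, $Q$ runs through all unitary matrices without the eigenvalue $-1$. These are dense in the unitary group. By continuity, the map (12) has spectral radius at most $\varrho$ for every unitary $Q$.

On the connected set $\mathcal D=\{\lambda\in\mathbb C:|\lambda|>\varrho,\ \lambda\ne\beta\}$, define

$$Z(\lambda)=\gamma I+\theta K+\frac{\theta\lambda}{\lambda-\beta}(H-\gamma I).$$

Suppose that $\|(\alpha I-Z)y\|=|\lambda|\,\|(\alpha I+Z)y\|$ for some $\lambda\in\mathcal D$ and $y\ne0$. Put

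$$u=\lambda^{-1}(\alpha I-Z)y,\qquad v=\frac{\theta y}{\lambda-\beta}\ne0,$$

and choose a unitary $Q$ with $Qu=(\alpha I+Z)y$. Then (12) holds with $(u_+,v_+)=\lambda(u,v)$, contradicting $|\lambda|>\varrho$.

The Hermitian matrix

$$|\lambda|^2(\alpha I+Z)^*(\alpha I+Z)-(\alpha I-Z)^*(\alpha I-Z)$$

is therefore nonsingular on $\mathcal D$. It is positive definite for large $|\lambda|$, because $Z(\infty)=\beta\gamma I+\theta P$ is positive definite. By connectedness it is positive definite throughout $\mathcal D$.

It follows that $\Phi(\lambda)=(\alpha I-Z)(\alpha I+Z)^{-1}$ is holomorphic on $\mathcal D$ and satisfies $\|\Phi(\lambda)\|<|\lambda|$. It extends holomorphically to $\infty$, and also to $\beta$ if $\beta>\varrho$. The maximum principle on $|\lambda|\ge\varrho+\varepsilon$, with $\varepsilon\downarrow0$, gives $\|\Phi\|\le\varrho$ on $\mathcal D$. Applying Lemma 2.2(a) with $\tau=\Psi(\varrho)$, we obtain

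$$\|Z(\lambda)-cI\|\le R\qquad(\lambda\in\mathcal D). \tag{13}$$

We draw two conclusions. First, $\beta\le\varrho$. Indeed, if $\beta>\varrho$, then (13) excludes a pole of $Z$ at $\beta$, so $H=\gamma I$. But then $(0,v)$ is an eigenvector of (12) with eigenvalue $\beta>\varrho$, which is impossible. Hence

$$\theta\ge1-\varrho=\frac2{\tau+1}. \tag{14}$$

Second, $1\in\mathcal D$ and $Z(1)=H+\theta K$. The two-by-two matrix $Z(1)-cI$ has norm $g+\sqrt{(1+g-c)^2+\theta^2\chi^2}$. By (13) and Lemma 2.2(b), the numbers $X=1-\alpha/\tau$ and $Y=\alpha\tau-\kappa$ are nonnegative and satisfy $XY\ge\theta^2\chi^2$. Therefore

$$\tau-\frac\kappa\tau=\tau X+\frac Y\tau\ge2\theta\chi. \tag{15}$$

For $\theta=1$, (15) says that $\tau\ge\tau_0$, which completes (a). In general, (14) and (15) give $\tau(\tau+1)\ge\kappa+4\chi$. This implies the first inequality in (b), and the second is the Cauchy–Schwarz inequality. $\square$

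In particular, Theorem 2.4 strictly improves on the best worst-case PSS rate whenever $\chi\ge4$. For smaller $\chi$ one may keep $\theta=1$, so the family always attains $\min\{\tau_0,\tau_\star\}$.

This gain cannot come from extrapolating PSS or from any other prescribed polynomial acceleration. By the polar decomposition of $V(\alpha)$, every point of the circle $|\lambda|=\|V(\alpha)\|$ is an eigenvalue of $V(\alpha)Q$ for some unitary $Q$. Let $\varphi$ be a polynomial of degree $j$ with $\varphi(1)=1$. The density argument above and the maximum principle for $\lambda^{-j}\varphi(\lambda)$ give

$$\sup_S\rho\big(\varphi(M(\alpha))\big)\ge\max_{|\lambda|=\|V(\alpha)\|}|\varphi(\lambda)|\ge\|V(\alpha)\|^j.$$

## 3. Block triangular iteration methods

Partition $A$ into $m\times m$ blocks, where $m\ge2$ and the diagonal blocks are square. Write $H=D_H+L_H+L_H^*$ with $D_H$ block diagonal and $L_H$ strictly block lower triangular. We consider the splitting

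$$P=D_H+2L_H,\qquad S=A-P,\qquad K=L_H-L_H^*. \tag{16}$$

It is called $T_3+S_3$ in [2], and it coincides with $T_1+S_1$ there when the diagonal blocks of $A$ are Hermitian. The upper triangular version only changes the sign of $K$. We call iteration (4) with the splitting (16) the *BTSSM method*.

The first equation of (4) is now block triangular. The nonzero pattern of $S_\theta$ is contained in the union of the patterns of $A$ and $A^*$. A structurally symmetric $A$ therefore produces no entries outside its own pattern, although for other matrices $S_\theta$ can be denser than $S$. If $A$ is Hermitian, then $S_\theta=\theta S$, and the two solves differ from those of BTSS only in their shifts.

For a block matrix $B$, let $\Sigma(B)$ have the blocks $\operatorname{sign}(i-j)B_{ij}$, so that $K=\Sigma(H)$. The following estimate is classical; see Mathias [12]. We include a proof for the block case.

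**LEMMA 3.1.** *For every matrix $B$ with $m\times m$ blocks, $\|\Sigma(B)\|\le c_m\|B\|$, where*

$$c_m=\frac1m\sum_{j=1}^m\Big|\cot\frac{(2j-1)\pi}{2m}\Big|\le t_m:=\frac2\pi(2+\log m).$$

*In particular, $c_2=1$.*

*Proof.* Put $\phi_j=(2j-1)\pi/m$. Since $e^{\mathrm im\phi_j}=-1$, we have $\sum_{l=1}^{m-1}e^{-\mathrm il\phi_j}=-\mathrm i\cot(\phi_j/2)$. Discrete Fourier inversion gives

$$\operatorname{sign}(l)=-\frac{\mathrm i}m\sum_{j=1}^m\cot(\phi_j/2)\,e^{\mathrm il\phi_j}$$

for $0\le l<m$. The right-hand side changes sign under $l\mapsto l-m$, so the formula holds for all $|l|<m$. Hence

$$\Sigma(B)=-\frac{\mathrm i}m\sum_{j=1}^m\cot(\phi_j/2)\,U_jBU_j^*,\qquad U_j=\operatorname{diag}\big(e^{\mathrm i\phi_j}I,\ldots,e^{\mathrm im\phi_j}I\big).$$

The matrices $U_j$ are unitary, which proves the norm bound. By symmetry and $\cot\phi\le1/\phi$ on $(0,\pi/2]$, we have $c_m\le\frac4\pi\sum_{j\le m/2}\frac1{2j-1}\le t_m$. $\square$

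We obtain a rate that depends only on $m$ and on bounds for the spectrum of $H$.

**THEOREM 3.2.** *Let $\mu I\preceq H\preceq\Lambda I$, and use the splitting* (16). *The BTSSM method converges for all admissible parameters. With $\chi=c_m(\kappa-1)/2$ in* (7),

$$\Psi(\rho(\mathcal M))\le\sqrt\kappa+\sqrt{2c_m(\kappa-1)}\le\big(1+\sqrt{2t_m}\big)\sqrt\kappa.$$

*Proof.* Since $K=\Sigma\big(H-\frac12(\mu+\Lambda)I\big)$, Lemma 3.1 shows that (3) holds with $\nu=c_m(\Lambda-\mu)/2$. Now apply Theorems 2.3 and 2.4. $\square$

For pointwise triangular solves, the ordering can remove the dependence on $n$.

* Suppose that each row of $H$ has at most $d$ nonzero off-diagonal entries. A greedy coloring orders the unknowns into at most $d+1$ groups for which $D_H$ is diagonal. Then $P$ is pointwise triangular and $\Psi\le(1+\sqrt{2t_{d+1}})\sqrt\kappa$.
* Oswald and Zhou [15, Theorem 3] proved that every Hermitian matrix $H$ has a symmetric reordering whose strictly lower triangular part has norm at most $C\|H\|$, with an absolute constant $C$. In that ordering we may take $\nu=2C\Lambda$, and Theorem 2.4 gives $\Psi\le(1+\sqrt{8C})\sqrt\kappa$ for every positive-definite $A$. This is only an existence statement about the ordering.

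For the original BTSS method, Theorem 2.6(a) gives a shift with $\Psi\le c_m(\kappa-1)+\sqrt\kappa$. The next result shows that this order is unavoidable for $\kappa\ge4$, even if $\alpha$ is chosen with full knowledge of $A$. A related logarithmic loss for SOR was found by Oswald [14]. Our use of the Schur form follows an idea of Kahan [7].

**THEOREM 3.3.** *Let $m\ge2$ and $\kappa\ge3$. There are Hermitian matrices $A_1,A_2$ of order $m$, with spectra in $[1,\kappa]$, for which the pointwise splitting* (16) *has the following properties for every $\alpha>0$.*

(a) *For $A_1$, in every ordering of the unknowns, $\Psi(\rho(M(\alpha)))\ge\kappa-3$.*

(b) *For $A_2$, in its given ordering, $\Psi(\rho(M(\alpha)))\ge(\kappa-3)t_m-10(\kappa-1)$.*

*Proof.* Let $A=H$ be Hermitian positive definite of order $m$, and let $z$ be a unit vector with $Hz=z$. We first prove that

$$\Psi(\rho(M(\alpha)))\ge2\sqrt{\|Kz\|^2-c_m\|K\|} \tag{17}$$

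whenever the radicand is nonnegative.

Here $S=-K$. Put $W=\alpha^2I-K^2\succ0$ and $T=H^{-1}W-K$. Then $(\alpha I\pm P)(\alpha I\pm S)=H(T\pm\alpha I)$, so

$$M(\alpha)=(T+\alpha I)^{-1}(T-\alpha I).$$

Since $W$ commutes with $K$, the matrix $T$ is similar to $\widehat T=W^{1/2}H^{-1}W^{1/2}-K$. The Hermitian part of $\widehat T$ has largest eigenvalue

$$\lambda_{\max}\big(H^{-1/2}WH^{-1/2}\big)\ge z^*Wz=\alpha^2+\|Kz\|^2.$$

Take a Schur form $\Delta+L$ of $\widehat T$, with $\Delta$ diagonal and $L$ strictly lower triangular. Its skew-Hermitian part $J$ has norm $\|K\|$, and its Hermitian part is $\operatorname{Re}\Delta+\Sigma(J)$. By Lemma 3.1, some eigenvalue $\zeta$ of $T/\alpha$ satisfies

$$\operatorname{Re}\zeta\ge\alpha+\frac{\|Kz\|^2-c_m\|K\|}\alpha\ge2\sqrt{\|Kz\|^2-c_m\|K\|}.$$

The number $(\zeta-1)/(\zeta+1)$ is an eigenvalue of $M(\alpha)$, of modulus at least $(|\zeta|-1)/(|\zeta|+1)$. Thus $\Psi(\rho(M(\alpha)))\ge|\zeta|$, which proves (17).

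For (a), put $s=(\kappa-1)/2$ and

$$A_1=\begin{bmatrix}1+s&s\\s&1+s\end{bmatrix}\oplus I_{m-2}.$$

In every ordering, the iteration decouples into this two-by-two problem and scalar problems. For the former, $\|Kz\|=\|K\|=s$ and $c_2=1$. Hence (17) gives the lower bound $2\sqrt{s^2-s}\ge\kappa-3$.

For (b), let $B_0$ have the entries $-2\mathrm i/(\pi(j-l))$ when $j-l$ is odd, and $0$ otherwise. This Hermitian Toeplitz matrix has the symbol $\operatorname{sign}\phi$ on $(-\pi,\pi)$, so $\|B_0\|\le1$. For $z=m^{-1/2}(1,\ldots,1)^T$,

$$|z^*\Sigma(B_0)z|=\frac4\pi\sum_{\substack{1\le l<m\\ l\text{ odd}}}\Big(\frac1l-\frac1m\Big)\ge\frac2\pi(\log m-1)=t_m-\frac6\pi.$$

Set

$$B=(I-zz^*)B_0(I-zz^*)-zz^*.$$

Then $B$ is Hermitian, $\|B\|\le1$, and $Bz=-z$. The difference $B-B_0$ has rank at most $2$ and norm at most $2$, so its Frobenius norm is at most $2\sqrt2$. Since $\Sigma$ does not increase the Frobenius norm,

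$$\|\Sigma(B)z\|\ge t_m-\frac6\pi-2\sqrt2\ge t_m-5.$$

Now let $A_2=I+s(I+B)$. Its spectrum lies in $[1,\kappa]$, and $A_2z=z$. Also $\|K\|\le st_m$ and $\|Kz\|\ge s(t_m-5)$. Put $\delta=1-10/t_m-1/s$, so that the bound claimed in (b) equals $2st_m\delta$. If $\delta\le0$, there is nothing to prove. Otherwise $t_m>10$, and the radicand in (17) is at least

$$s^2(t_m-5)^2-st_m^2\ge s^2t_m^2\delta.$$

Since $0<\delta<1$, we have $\sqrt\delta\ge\delta$, and (b) follows. $\square$

These examples are Hermitian, so the gap between Theorems 3.2 and 3.3 already occurs when the two methods solve shifted systems with the same matrices $P$ and $S$.

## 4. Applications

Consider a positive-definite matrix

$$A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}$$

with Hermitian diagonal blocks, a case studied in [2, section 4]. Put $C=\frac12(A_{21}+A_{12}^*)$ and $F=A_{12}-\beta C^*$. Then (16) gives

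$$P=\begin{bmatrix}A_{11}&0\\2C&A_{22}\end{bmatrix},\qquad S_\theta=\begin{bmatrix}0&F\\-F^*&0\end{bmatrix}.$$

Let $(f_1,f_2)$ be the right-hand side of the first equation in (4). That equation splits into

$$\big((\alpha+\beta\gamma)I+\theta A_{11}\big)y_1=f_1,\qquad
\big((\alpha+\beta\gamma)I+\theta A_{22}\big)y_2=f_2-2\theta Cy_1.$$

If $(h_1,h_2)$ is the right-hand side of the second equation, the new iterate is obtained from

$$(\alpha^2I+F^*F)x_2=\alpha h_2+F^*h_1,\qquad x_1=\alpha^{-1}(h_1-Fx_2).$$

A step thus consists of three Hermitian positive-definite solves of the same sizes and forms as in BTSS, with $F$ in place of $A_{12}$.

Since $c_2=1$, we may take $\chi=(\kappa-1)/2$. Theorem 2.6(a) shows that BTSS with $\alpha=(\mu+\Lambda)/2$ satisfies

$$\Psi(\rho(M(\alpha)))\le\kappa.$$

By Theorem 3.3(a), no rule for choosing $\alpha$ can guarantee less than $\kappa-3$. In contrast, BTSSM with the parameters (7) satisfies

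$$\Psi(\rho(\mathcal M))\le\sqrt\kappa+\sqrt{2(\kappa-1)}.$$

For $\kappa=10^4$, there is a matrix on which BTSS has $\Psi\ge9997$ for every shift, while BTSSM has $\Psi\le242$ on the whole class.

## 5. Concluding remarks

The convergence theorem of [2] is the case $\theta=1$ of a theorem for a three-parameter family. Within that family, the part of the worst-case iteration count caused by the skew-Hermitian part of $P$ drops from order $\chi$ to order $\sqrt\chi$, and unconditional convergence is retained. For the block triangular splitting (16), this recovers the HSS bound up to a factor $O(\sqrt{\log m})$.

Theorems 2.3 and 2.4 also hold for the splittings in [6], where $S+S^*\succeq0$, provided $H$ denotes the Hermitian part of $P$. In that case the first relation of Lemma 2.1 becomes $\|u\|\ge\|\alpha y+w\|$, which is the direction both proofs need.

All results assume exact inner solves and concern iteration counts; we report no timings. We have not analyzed inexact solves or determined the exact optimum over all three parameters, which lies between the bounds of Theorems 2.4 and 2.6(b).
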